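# A Short Proof of Robustness to Bounded Data Poisoning under a Neural Tangent Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Mianjy and Arora (2021) showed that stochastic gradient descent on a two-layer ReLU network generalizes under clean-label poisoning. Their theorem assumes a neural tangent margin $\gamma$, small perturbations, and a width inside a given interval. We reprove it at full strength from two short lemmas: a tail bound at the clean points, and a potential argument in which poisoning is an additive cost. The attacker may know the initialization and, after one standard uniform convergence step, the entire sample.

The same lemmas give their fast rate for very small perturbations chosen online. They also give their bound for random label flips, except that for $\gamma<n^{-1/5}$, where $n$ is the sample size, we may need a width larger by a factor $O(\ln n)$.

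## 1. Introduction

A poisoning attack changes the training sample in order to damage predictions on clean data. Wang, Mianjy and Arora (2021), henceforth WMA, analyze stochastic gradient descent (SGD) against such attacks, for wide two-layer ReLU networks and data with a neural tangent margin. Their main result, Theorem 3.1, gives test error $\tilde O(1/(\gamma^2\sqrt n))$ under a per-sample and a total budget on input perturbations (Regime A). Companion theorems treat much smaller perturbations (Regime B) and random label flips (Regime C).

Their proof uses seven lemmas. These control the margin and the initial output at poisoned points, count two kinds of activation changes, combine a convex regret bound with a separate perceptron argument, and pass to the test error. For label flips the trajectory analysis is carried out a second time. Two observations remove most of this work.

- **Concentration is needed only at clean points.** Moving a weight and perturbing an input both shift a preactivation, so one deterministic inequality per neuron handles both. What remains is one i.i.d. sum per clean point and label, and the norm of the initial weight matrix (Lemma 4.1).
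- **One potential suffices.** Let $q=-\ell'$, where $\ell$ is the logistic loss. We replace convexity by the inequality $q(z)z\le q(z)\ln n+1/n$. The squared distance to a comparator then bounds the sum of the values of $q$ directly (Lemma 4.2). This sum controls both the movement of the neurons and the number of mistakes.

### 1.1. Related work

The closest earlier work, on which WMA also build, is Ji & Telgarsky (2020). From it we take the comparator, the use of homogeneity, and the induction that keeps neurons near initialization. The margin assumption goes back to Nitanda et al. (2019). Using $-\ell'$ to count mistakes follows the perceptron proof of Novikoff (1962) and its use for networks by Cao & Gu (2020). Charging bad examples additively is familiar from Freund & Schapire (1999).

Several later analyses treat unperturbed inputs. Chen et al. (2021) use a single distance potential and allow the comparator to misclassify some points. They bound the loss, which costs higher powers of the logarithms in the width. Wu et al. (2024) use surplus margin of the comparator to absorb the squared gradient term, a device we also use. Telgarsky (2022) and Munteanu et al. (2022) obtain smaller widths by training both layers and by coupling the initialization, respectively. We know of no proof of the poisoning theorem other than that of WMA.

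## 2. Problem setup

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The clean samples $(x_i,y_i)$, $0\le i<n$, are i.i.d. from a distribution $\mathcal D$ with $\|x\|=1$ and $y\in\{\pm1\}$. The network and its test error are

$$f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\sigma(\langle w_s,x\rangle),\qquad L(W)=\mathbb P_{(x,y)\sim\mathcal D}\big(yf(x;W)\le0\big),$$

where $\sigma(u)=\max\{u,0\}$. The initial rows $w_{s,0}\sim\mathcal N(0,I_d)$ and the fixed uniform signs $a_s$ are independent of each other and of the sample. The gradient $\nabla f(x;W)$ has rows $a_s\mathbb 1\{\langle w_s,x\rangle>0\}\,x/\sqrt m$, so $\langle\nabla f(x;W),W\rangle=f(x;W)$.

**Assumption 1.** There are $\gamma>0$ and a measurable $\bar v:\mathbb R^d\to\mathbb R^d$ with $\|\bar v(\cdot)\|\le1$ such that $y\mu(x)\ge\gamma$ almost surely, where

$$\mu(x):=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\langle\bar v(w),x\rangle\,\mathbb 1\{\langle w,x\rangle>0\}\big].$$

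Note that $|\mu(x)|\le1/2$, and hence $\gamma\le1/2$.

**Attacks.** The learner receives $(\tilde x_i,\tilde y_i)$, where $\tilde x_i=x_i+\xi_i$, $\|\xi_i\|\le B$ and $\sum_i\|\xi_i\|\le S$. The attack is *clean-label* if $\tilde y_i=y_i$ for all $i$.

An *online* attack may choose $(\tilde x_i,\tilde y_i)$ using the initialization, private randomness, and the samples up to and including the $i$-th. The martingale step of WMA (their Lemma B.7) likewise requires that future samples not be used. An *offline* attack may use the future samples too.

**Learner.** Let $q(z)=1/(1+e^z)$, the negative derivative of the logistic loss. It is decreasing, $\frac14$-Lipschitz, and at most $\min\{1,e^{-z}\}$. SGD performs the updates

$$W_{i+1}=W_i+\eta\,q_i\,\tilde y_i\,G_i,\qquad G_i:=\nabla f(\tilde x_i;W_i),\quad z_i:=\tilde y_if(\tilde x_i;W_i),\quad q_i:=q(z_i).$$

## 3. Main results

Throughout, $\delta\in(0,1)$, $C_0:=15000^2$, and

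$$K_0:=\ln n+\sqrt{2\ln(8n/\delta)}\ \ge\ \ln n+2 .$$

Probabilities are over the initialization, the sample and the attack.

**Theorem 3.1 (Regime A).** Under Assumption 1, consider a clean-label attack, online or offline, with $B\le1/(5\sqrt d)$. Let $\eta=1/((1+B)^2\sqrt n)$ and

$$\frac{C_0K_0^2}{\gamma^8}\le m\le\frac{4(1+B)^4K_0^4}{\gamma^4}\cdot\frac n{S^2}.$$

Then, with probability at least $1-\delta$,

$$\frac1n\sum_{i<n}L(W_i)\le\frac{125(1+B)^2K_0^2}{\gamma^2\sqrt n}.$$

**Theorem 3.2 (Regime B).** Under Assumption 1, consider an online clean-label attack with $B\le1/(5\sqrt m+5\sqrt d)$. Let $\eta=1/(1+B)^2$ and $m\ge C_0K_0^2/\gamma^8$. Then, with probability at least $1-\delta$,

$$\frac1n\sum_{i<n}L(W_i)\le\frac{125(1+B)^2K_0^2}{\gamma^2n}.$$

**Theorem 3.3 (Regime C).** Under Assumption 1, let the inputs be unperturbed and let each label be flipped independently with probability $\beta$. Let $\eta=1/\sqrt n$, $K=K_0+\gamma\beta\sqrt n$ and $m\ge C_0K^2/\gamma^8$. Then, with probability at least $1-\delta$,

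$$\frac1n\sum_{i<n}L(W_i)\le\frac{203K}{\gamma^2\sqrt n}.$$

For online attacks, all three are instances of one statement. Define

$$\Lambda:=5(\sqrt m+\sqrt d),\qquad\kappa_i:=\max\{\Lambda\|\xi_i\|-1,\,0\},\qquad D:=\sum_{i<n}\kappa_i,\qquad N:=\#\{i:\tilde y_i\ne y_i\}.$$

**Theorem 3.4.** Under Assumption 1, let $0<\eta\le1$, $B\le1/3$, $K\ge K_0$ and $m\ge C_0K^2/\gamma^8$. For any online attack, with probability at least $1-3\delta/4$, the budget condition

$$\eta\Big(D+\frac{5K}{\gamma}N\Big)\le\frac{10K^2}{\gamma^2}\tag{1}$$

implies

$$\sum_{i<n}L(W_i)\le\frac{200K}{\eta\gamma^2}+2D+2N+2\ln\frac4\delta.\tag{2}$$

Section 5 checks Theorems 3.1–3.3 against the statements of WMA, which have the same numbers.

## 4. Proofs of theorems

We work under the hypotheses on $\eta,B,K,m$ in Theorem 3.4, and set

$$\lambda:=\frac{5K}\gamma,\qquad R:=\frac{25K}{\gamma^2},\qquad\tau:=\frac{2R}{\sqrt m}.$$

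Then $\lambda/\sqrt m\le\tau$, and the width condition gives

$$6\sqrt m\,\tau^2\le K,\qquad\tau\le\tfrac14,\qquad4K+2R\le\sqrt m .$$

The comparator $\overline W$ has rows $\bar w_s:=w_{s,0}+\lambda a_s\bar v(w_{s,0})/\sqrt m$, so $\|\overline W-W_0\|_F\le\lambda$.

### 4.1. Proof of Theorem 3.4

The first lemma shows that the comparator keeps its margin when the weights and the input both move. It uses the standard Gaussian matrix bound $\mathbb P(\|W_0\|>\sqrt m+\sqrt d+t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

**Lemma 4.1.** With probability at least $1-\delta/2$ over the initialization and the clean sample, $\|W_0\|\le\sqrt m+\sqrt d+K$ and the following holds. For all $i<n$, $y\in\{\pm1\}$, $\xi\in\mathbb R^d$, and all $W$ with $\max_s|\langle w_s-w_{s,0},x_i+\xi\rangle|\le\tau$,

$$y\,\langle\nabla f(x_i+\xi;W),\overline W\rangle\ \ge\ \lambda y\mu(x_i)-3K-\Lambda\|\xi\|.$$

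*Proof of Lemma 4.1.* Fix $i$ and $y$, and condition on $x=x_i$. Write $\tilde x=x+\xi$, $g_s=\langle w_{s,0},x\rangle$ and $h_s=|\langle w_{s,0},\xi\rangle|$.

The preactivation $\langle w_s,\tilde x\rangle$ is within $h_s+\tau$ of $g_s$. If exactly one of the two is positive, then $|g_s|\le h_s+\tau$, and so

$$|\langle\bar w_s,x\rangle|\le h_s+2\tau\le3h_s+3\tau\mathbb 1\{|g_s|\le2\tau\}.$$

For the last step, consider $h_s\ge\tau$ and $h_s<\tau$ separately. Since also $|\langle\bar w_s,\xi\rangle|\le h_s+\lambda\|\xi\|/\sqrt m$, every neuron satisfies

$$ya_s\mathbb 1\{\langle w_s,\tilde x\rangle>0\}\langle\bar w_s,\tilde x\rangle\ \ge\ ya_s\sigma(g_s)+b_s-4h_s-\frac{\lambda\|\xi\|}{\sqrt m},$$

where

$$b_s:=\frac\lambda{\sqrt m}\,y\langle\bar v(w_{s,0}),x\rangle\mathbb 1\{g_s>0\}-3\tau\mathbb 1\{|g_s|\le2\tau\}.$$

Sum over $s$, divide by $\sqrt m$, and use $\sum_sh_s\le\sqrt m\|W_0\xi\|$ to get

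$$y\langle\nabla f(\tilde x;W),\overline W\rangle\ge Z-(4\|W_0\|+\lambda)\|\xi\|,\qquad Z:=\frac1{\sqrt m}\sum_s\big(ya_s\sigma(g_s)+b_s\big).\tag{3}$$

The variable $Z$ involves neither $W$ nor $\xi$, and its summands are i.i.d. As $g_s$ is standard Gaussian, $\mathbb P(|g_s|\le2\tau)\le2\tau$. Hence

$$\mathbb EZ\ge\lambda y\mu(x)-6\sqrt m\,\tau^2\ge\lambda y\mu(x)-K.$$

For real $t$ we have $\mathbb Ee^{tya_s\sigma(g_s)}\le\mathbb E\cosh(tg_s)=e^{t^2/2}$. Since $|b_s|\le4\tau\le1$, Hoeffding's lemma gives $\mathbb Ee^{t(b_s-\mathbb Eb_s)}\le e^{t^2/2}$. Cauchy–Schwarz within each summand and independence across summands yield $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{2t^2}$. Therefore

$$\mathbb P(Z<\mathbb EZ-2K)\le e^{-K^2/2}\le\frac\delta{8n}.$$

Take a union bound over the $2n$ pairs $(i,y)$ and the event $\|W_0\|>\sqrt m+\sqrt d+K$. Outside these events $4\|W_0\|+\lambda\le\Lambda$, and (3) gives the claim. □

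The second lemma is deterministic. It bounds the total weight of the updates.

**Lemma 4.2.** On the event of Lemma 4.1, every attack, online or offline, that satisfies (1) has $\eta\sum_{i<n}q_i\le R$.

*Proof of Lemma 4.2.* Let $T_t=\eta\sum_{i<t}q_i$. We show $T_t\le R$ for $t\le n$ by induction, so assume $T_i\le R$ for all $i<t$.

All poisoned inputs have norm at most $\sqrt2$, so step $j$ moves each row by at most $\sqrt2\,\eta q_j/\sqrt m$. Thus, for $i<t$,

$$|\langle w_{s,i}-w_{s,0},\tilde x_i\rangle|\le2T_i/\sqrt m\le\tau,$$

and Lemma 4.1 applies to $W_i$. We have $\tilde y_i\mu(x_i)\ge\gamma$ for a correct label, and $\tilde y_i\mu(x_i)\ge-\frac12\ge\gamma-1$ for a flipped one. Hence

$$\tilde y_i\langle G_i,\overline W\rangle\ge2K-1-c_i,\qquad c_i:=\kappa_i+\lambda\mathbb 1\{\tilde y_i\ne y_i\}.$$

Next, $q(z)\le e^{-z}$ and $ue^{-u}\le1$ give $q(z)(z-\ln n)\le1/n$ for all $z$. In particular,

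$$q_iz_i\le(K-2)q_i+1/n .$$

Let $\Phi_i=\|W_i-\overline W\|_F^2$. Using $\tilde y_i\langle G_i,W_i\rangle=z_i$, $\|G_i\|_F^2\le2$ and $\eta,q_i\le1$,

$$\Phi_{i+1}-\Phi_i\ \le\ 2\eta q_i\big(z_i-\tilde y_i\langle G_i,\overline W\rangle+1\big)\ \le\ 2\eta\big(-Kq_i+1/n+c_i\big).$$

Sum over $i<t$ and use $\Phi_0\le\lambda^2$, $\Phi_t\ge0$ and (1):

$$2KT_t\le\lambda^2+2+\frac{20K^2}{\gamma^2}\le\frac{50K^2}{\gamma^2}=2KR.\qquad\square$$

It remains to count mistakes on the clean samples.

*Proof of Theorem 3.4.* Suppose that (1) and the event of Lemma 4.1 hold. By Lemma 4.2, $\|W_i\|\le\|W_0\|+\sqrt2R\le\Lambda$. Since $\sigma$ is 1-Lipschitz, Cauchy–Schwarz gives

$$|f(\tilde x_i;W_i)-f(x_i;W_i)|\le\|W_i\xi_i\|\le1+\kappa_i.\tag{4}$$

Let $M_i=\mathbb 1\{y_if(x_i;W_i)\le0\}$. If $M_i=1$ and $\tilde y_i=y_i$, then $z_i\le1+\kappa_i$, so $q_i\ge q(1)-\kappa_i/4\ge(1-\kappa_i)/4$. In every case, therefore, $M_i\le4q_i+\kappa_i+\mathbb 1\{\tilde y_i\ne y_i\}$, and

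$$\sum_{i<n}M_i\le4R/\eta+D+N.$$

Now drop the supposition. For an online attack, $W_i$ is determined by the history before sample $i$. Given that history, $M_i$ is Bernoulli with mean $L(W_i)$, so the conditional mean of $e^{-M_i}$ is

$$1-(1-e^{-1})L(W_i)\le e^{-L(W_i)/2}.$$

Hence $\mathbb E\exp\sum_i\big(L(W_i)/2-M_i\big)\le1$. By Markov's inequality, $\sum_iL(W_i)\le2\sum_iM_i+2\ln(4/\delta)$ with probability at least $1-\delta/4$. A union bound gives (2). □

### 4.2. Proofs of Theorems 3.1–3.3

If $N=0$ and (1) holds, the right side of (2) is at most

$$\frac{200K+20K^2+K^2}{\eta\gamma^2}\le\frac{121K^2}{\eta\gamma^2},$$

because $K\ge2$ and $2\ln(4/\delta)\le K^2$. For the first two theorems it thus suffices to check (1) with $K=K_0$.

*Proof of Theorem 3.1 for online attacks.* Since $5\sqrt d\,B\le1$, we have $\kappa_i\le5\sqrt m\|\xi_i\|$. The upper bound on $m$ then gives $\eta D\le5\eta\sqrt m\,S\le10K_0^2/\gamma^2$. □

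*Proof of Theorem 3.2.* Here $\Lambda B\le1$, so $D=0$. □

*Proof of Theorem 3.3.* We may assume $K_0\le\sqrt n$, as otherwise the bound exceeds 1. Then $2\ln(4/\delta)\le K_0\sqrt n$. Since $\mathbb Ee^N\le e^{2\beta n}$, with probability at least $1-\delta/4$,

$$N\le2\beta n+\ln(4/\delta)\le2K\sqrt n/\gamma.$$

As $D=0$, this is (1). The right side of (2) is then at most $(200/\gamma^2+4/\gamma+1)K\sqrt n\le203K\sqrt n/\gamma^2$. □

### 4.3. Offline attacks in Regime A

Only the last paragraph of the proof of Theorem 3.4 used that the attack is online. For offline attacks we replace it by a standard Rademacher bound. We use the contraction lemma (Shalev-Shwartz & Ben-David, 2014, Lemma 26.9): for independent uniform signs $\epsilon_i$, a bounded set $A\subset\mathbb R^n$ and $\rho$-Lipschitz functions $\phi_i$,

$$\mathbb E\sup_{u\in A}\sum_i\epsilon_i\phi_i(u_i)\le\rho\,\mathbb E\sup_{u\in A}\sum_i\epsilon_iu_i.$$

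*Proof of Theorem 3.1 for offline attacks.* Take $K=K_0$; condition (1) holds as before. Condition on the initialization. Consider all paths $V=(V_i)_{i<n}$ with $V_0=W_0$ along which every row $v_{s,i}$ travels a total distance at most $\tau$. Let $Q(W)=\mathbb E_{\mathcal D}\,q(yf(x;W))\ge L(W)/2$, and

$$\Gamma:=\sup_V\sum_{i<n}\big[Q(V_i)-q(y_if(x_i;V_i))\big].$$

Symmetrize, contract $q$, split the supremum over neurons, and contract $a_s\sigma$. This gives

$$\mathbb E\Gamma\le\frac1{2\sqrt m}\sum_s\mathbb E\sup_V\sum_i\epsilon_i\langle v_{s,i},x_i\rangle\le\frac{\sqrt m\,\tau}2\,\mathbb E\max_j\Big\|\sum_{i>j}\epsilon_ix_i\Big\|\le\tau\sqrt{mn}.$$

The second step is summation by parts, in which the term containing $w_{s,0}$ has mean zero. The third is Doob's $L^2$ inequality. Changing one sample changes $\Gamma$ by at most 1, so by McDiarmid's inequality, with probability at least $1-\delta/4$,

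$$\Gamma\le2R\sqrt n+\sqrt{n\ln(4/\delta)/2}\le51K\sqrt n/\gamma^2.$$

On the event of Lemma 4.1, Lemma 4.2 shows that the SGD trajectory is one of these paths. By (4),

$$q(y_if(x_i;W_i))\le q(z_i-1)+\kappa_i/4\le e\,q_i+\kappa_i/4.$$

Using $\sqrt n\le1/\eta$ and (1), we conclude that

$$\sum_{i<n}L(W_i)\le2\Gamma+\frac{2eR}\eta+\frac D2\le\frac{238K+5K^2}{\eta\gamma^2}\le\frac{125K^2}{\eta\gamma^2}.\qquad\square$$

## 5. Comparison with the original statements

The step sizes above are those of WMA. Their bounds exceed 1 for $n<16$, so assume $n\ge16$. Then

$$\ln^2(\sqrt n/4)+\ln(n/\delta)\ \le\ K_0^2\ \le\ 2\ln^2n+4\ln(8n/\delta).\tag{5}$$

**Regime A.** WMA assume a bound on $B$ that implies $B\le\gamma/(100\sqrt d)$, together with

$$\frac{(1+B)^8\ln(n/\delta)+(1+B)^6\ln^2n}{\gamma^8}\lesssim m\lesssim\frac{(1+B)^4\ln^4(\sqrt n/4)+(1+B)^8\ln^2(n/\delta)}{\gamma^4}\cdot\frac n{S^2}.$$

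They conclude that the average test error is at most

$$\frac{6264(1+B)^2\ln^2(4\sqrt n)+12528(1+B)^4\ln(24n/\delta)}{\gamma^2\sqrt n}.$$

By (5), their hypotheses imply ours, with an absolute constant in the left "$\lesssim$" and the constant 1 in the right one. Also by (5), $125K_0^2\le1000\ln^2(4\sqrt n)+500\ln(24n/\delta)$. Theorem 3.1 therefore contains their main theorem.

**Regime B.** Their hypothesis implies $B\le1/(10\sqrt{md})\le1/\Lambda$, and they use the same lower bound on $m$. Their conclusion is the bound above with $n$ in place of $\sqrt n$, which follows from Theorem 3.2 in the same way.

**Regime C.** Let

$$H=2\ln(12n/\delta)+\ln^2(\sqrt n/4),\qquad J=\sqrt{2\ln(16n/\delta)}+\ln\frac{\gamma^2\sqrt n}{24H}.$$

WMA state the error bound $864H/(\gamma^2\sqrt n)$ for $m\gtrsim H/\gamma^8$. When this bound is below 1, the last logarithm in $J$ is positive, and their condition on $\beta$ implies $\gamma\beta\sqrt n\le2H/J\le H$. Since $K_0\le H$, we get $K\le2H$, and Theorem 3.3 gives their error bound.

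Our width requirement is at most a constant times $(1+H/J^2)H/\gamma^8$. If $\gamma\ge n^{-1/5}$, then $J^2\gtrsim H$ and this matches theirs. Indeed, for $H>2\ln^2n$ the first term of $J$ suffices, and otherwise the second term is at least $\frac1{10}\ln n-O(\ln\ln n)$.

For smaller margins we only have $H/J^2=O(\ln n)$, so there we fall short of their printed Regime C statement by at most this factor in the width. There is no loss when $\beta\lesssim K_0/(\gamma\sqrt n)$, which includes the flip rates allowed by their Lemma B.10 at this step size.
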